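# The Price of Comonotonicity in Anonymous Exchange with Frictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operationally anonymous, zero-preserving rule that allocates the whole aggregate endowment cannot be comonotonic. We ask how large a friction is needed to remove this obstruction. We consider mechanisms on bounded endowments that satisfy the Allocation Axioms of Ghossoub, Principi and Wang, preserve constants, are continuous from above, pay each agent a nondecreasing function of the aggregate, and subsidize no one in expectation. For pools of independent endowments, each with range at most $b$, whose sum has standard deviation $\sigma$, the least worst-case expected frictional cost is
$$(1+o(1))\,\frac{b^2}{16\sqrt{2\pi}\,\sigma}\qquad\text{as }\sigma/b\to\infty .$$
This is the cost to the entire pool, uniformly in the number of agents, and for fixed $b$ it tends to zero. The upper bound extends to endowments driven monotonically by independent bounded shocks. The lower bound holds for a pool of coin tosses in which one agent has half the common stake.

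## 1. Introduction

Two requirements are commonly placed on the sharing of a random aggregate endowment. The first is that no agent should gain when the aggregate falls. This is the no-sabotage condition of Carlier and Dana [5], which makes the allocation comonotonic. The second is operational anonymity: an agent should be unaffected when two others merge their accounts. Jiao et al. [15] proved that a rule which distributes the full aggregate, and gives nothing to agents who bring nothing, cannot meet both.

Ghossoub, Principi and Wang [12] introduced mechanisms that may retain part of the aggregate as a frictional cost, and characterized those given by worst-case conditional expectations. None of the rules that they compare is both comonotonic and operationally anonymous. Their framework nevertheless suggests a question. Can a friction reconcile the two requirements, and how large must it be?

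We answer this for large pools of independent bounded endowments, when no agent may be subsidized in expectation. One might expect the cost to grow with the pool, as it does for the Expected-Shortfall mechanism of [12]. Instead, if each endowment has range at most $b$ and the aggregate has standard deviation $\sigma$, the least worst-case expected cost is asymptotic to $b^2/(16\sqrt{2\pi}\,\sigma)$ as $\sigma/b\to\infty$. Theorem 2 constructs a mechanism with this guarantee, and Theorem 3 shows that the constant is optimal. No densities, lattice structure or identical distributions are assumed.

For a single pool, Landsberger and Meilijson [16] showed that a fair comonotonic improvement exists at no cost. Blier-Wong and Lauzier [2] and Bernard et al. [1] have recently studied comonotonic sharing under constraints. These results impose no anonymity across pools. The conditional mean rule of Denuit and Dhaene [7] is anonymous and fair. It is comonotonic for independent log-concave endowments by Efron's theorem [10], and Denuit and Robert [8] give an asymptotic version under regularity assumptions. It can fail to be comonotonic in arbitrarily large pools (Example 1). That breaking the budget can repair incentives is an idea of Holmström [14]. We know of no earlier result on how much must be withheld in the present problem.

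Section 2 describes the economy, and Section 3 states the main results. Section 4 interprets them in terms of risk sharing, and Section 5 gives two examples that mark their limits. Section 6 discusses the mathematics, and Section 7 concludes. The proofs are in the Appendices.

## 2. The Economy

### 2.1. Allocation Mechanisms

Let $(\Omega,\mathcal F,\mathbb P)$ be atomless and let $\mathcal X=L^\infty$. A *pool* is a vector $\mathbf X\in\mathcal X^n$, for any $n\ge3$, and its aggregate is $S=\sum_iX_i$.

**Definition 1.** An *allocation mechanism* assigns to every pool $\mathbf X\in\mathcal X^n$ a vector $H(\mathbf X)\in\mathcal X^n$ whose *frictional cost*
$$\mathcal C^{\mathbf X}(H)=S-\sum_iH_i(\mathbf X)$$
is nonnegative.

This is the model of [12], with bounded endowments and trivial target information.

### 2.2. Pools with Independent Shocks

**Definition 2.** The class $\mathcal P(b,\sigma)$ consists of all pools, of any size, with $\operatorname{Var}S=\sigma^2$ and
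$$X_i=\sum_jg_{ij}(Y_j).$$
Here the finitely many shocks $Y_j$ are independent, each takes values in an interval of length $b$, and the $g_{ij}$ are nondecreasing with $\sum_ig_{ij}(y)=y$.

Independent endowments are the case $X_i=Y_i$. Common-shock models with nonnegative loadings are also included.

## 3. Comonotonic Allocation Mechanisms with Frictions

### 3.1. Axioms and Properties

Let $\mathbf X^{j\to i}$ be the pool in which agent $j$ has handed her endowment to agent $i\ne j$. The *Allocation Axioms* of [12] are the following.

- **Internal Fairness (IF).** If $X_i\ge X_j$, then $H_i(\mathbf X)\ge H_j(\mathbf X)$.
- **Agent Anonymity (AA).** $H$ commutes with permutations of the agents.
- **Operational Anonymity (OA).** $H_k(\mathbf X^{j\to i})=H_k(\mathbf X)$ for $k\ne i,j$.
- **Frictional Participation (FP).** $(H_i+H_j)(\mathbf X^{j\to i})\ge(H_i+H_j)(\mathbf X)$.
- **Scale Invariance (SI).** If $X_j=0$ and agent $i$ transfers $\alpha X_i$ to $j$, with $\alpha\in[0,1]$, then $j$ receives $\alpha H_i(\mathbf X)$.

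We use two properties from the same source.

- **Constancy (CP).** If $X_i$ is constant, then $H_i(\mathbf X)=X_i$.
- **Continuity from Above (CA).** If $X_m\downarrow X$ in $\mathcal X$, then $H_1(X_m,S-X_m,0,\dots,0)\downarrow H_1(X,S-X,0,\dots,0)$ for every $S$.

We add two axioms.

- **No Sabotage (NS).** Each $H_i(\mathbf X)$ is a nondecreasing function of $S$.
- **No Cross-Subsidy (NC).** $\mathbb E[H_i(\mathbf X)]\le\mathbb E[X_i]$ for each $i$.

Without frictions, NC is exactly actuarial fairness.

**Terminology.** A mechanism is *admissible* if it satisfies all nine conditions on all pools, independent or not.

CP and NS imply the Zero Preserving and Information Anonymity properties of [12]. The one Allocation Property that we give up is Information Backtracking. It would assign $-S$ to an agent endowed with $-S$, contradicting NS.

### 3.2. An Illustrative Example

**Example 1 (One half stake).** Each agent tosses an independent coin. Every agent but the last receives $b$ on heads. The last agent has a fair coin and receives $b/2$ on heads. All receive zero on tails.

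The fractional part of $S/b$ reveals $X_n$. Hence $\mathbb E[X_n\mid S]=X_n$, which alternates between $0$ and $b/2$ as $S$ increases. The conditional mean rule therefore violates NS, however large the pool.

### 3.3. Representation of Comonotonic Mechanisms

**Theorem 1.** *The following are equivalent.*

*(i) $H$ is an allocation mechanism satisfying the Allocation Axioms, CP, CA and NS.*

*(ii) For each $n$ and $S$ there are nonempty sets $\mathcal Q_s$ of probability measures $Q\ll\mathbb P$, indexed by the $s$ with $\mathbb P(S\ge s)>0$ and shrinking as $s$ increases, such that*
$$H_i(\mathbf X)=U_s(X_i)\big|_{s=S},\qquad U_s(X)=\inf_{Q\in\mathcal Q_s}\mathbb E^Q[X],\tag{1}$$
*for all pools with aggregate $S$, and $U_s(S)\le s$ for almost every value $s$ of $S$.*

The platform thus pays worst-case expectations, and it discards scenarios as the aggregate improves.

### 3.4. The Least Frictional Cost

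In the next two results, $o(1)$ depends only on $\sigma/b$ and tends to zero as $\sigma/b\to\infty$.

**Theorem 2.** *For every $b>0$ there is an admissible mechanism $H^b$ such that*
$$\sup_{\mathbf X\in\mathcal P(b,\sigma)}\mathbb E\big[\mathcal C^{\mathbf X}(H^b)\big]\le(1+o(1))\,\frac{b^2}{16\sqrt{2\pi}\,\sigma}.$$
*The payment schedule of agent $i$ depends only on $b$ and the joint law of $(X_i,S)$.*

**Theorem 3.** *For all large $\sigma/b$ there is a pool $\mathbf X\in\mathcal P(b,\sigma)$, of the form in Example 1, on which every admissible mechanism satisfies*
$$\mathbb E\big[\mathcal C^{\mathbf X}(H)\big]\ge(1-o(1))\,\frac{b^2}{16\sqrt{2\pi}\,\sigma}.$$

The mechanism $H^b$ extracts from the law of $S$ an approximate lattice span $\ell\le(1+o(1))b$. It then computes conditional means given a signal that blurs $S$ over a window of length $\ell$. This almost removes the oscillation seen in Example 1, and taking worst cases removes the rest.

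The signal is only a computational device, and payments are deterministic functions of $S$. On $\mathcal P(b,\sigma)$, the platform takes at most a top layer $(S-c)^+$, plus a remainder with mean $o(b^2/\sigma)$.

## 4. A Risk-Sharing Perspective

The conditional mean rule is actuarially fair and improves every endowment in the convex order. The mechanism $H^b$ keeps both features up to its expected cost, summed over all agents.

**Proposition 1.** *For every pool and all concave $1$-Lipschitz utilities $u_1,\dots,u_n$,*
$$\sum_i\big(\mathbb E[u_i(X_i)]-\mathbb E[u_i(H^b_i(\mathbf X))]\big)^+\le\mathbb E\big[\mathcal C^{\mathbf X}(H^b)\big]=\sum_i\big|\mathbb E[X_i]-\mathbb E[H_i^b(\mathbf X)]\big|.$$

The cost arises from the two added axioms together.

**Proposition 2.** *If either NS or NC is dropped, some mechanism satisfies the remaining eight conditions and has zero frictional cost on every $\mathcal P(b,\sigma)$.*

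## 5. Two Examples

### 5.1. Exempting a Sole Participant

One might wish to keep a trace of backtracking, by returning her endowment to an agent who is alone in the pool. This can force the platform to confiscate nearly everything.

**Proposition 3.** *Let $H$ be admissible, with $H_1(S,0,\dots,0)=S$ for all $S$. Let $X_i=(1-2^{-i-1})\xi_i$, where the $\xi_i$ are independent fair $\{0,1\}$-valued coins. Then $\mathcal C^{\mathbf X}(H)=S$ with probability at least $1-(n+1)2^{-n}$.*

### 5.2. A Pool with a Hedger

Theorem 2 needs some restriction on dependence.

**Proposition 4.** *For $\mathbf X=(2S,-S,0,\dots,0)$, every admissible mechanism has $\mathbb E[\mathcal C^{\mathbf X}(H)]\ge\min_c\mathbb E|S-c|$.*

## 6. A Discussion of the Mathematical Contribution

Theorem 1 combines the reduction to superlinear operators in [12] with standard duality. Nested sets of measures appear in the same way in the acceptability indices of Cherny and Madan [6].

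The main technical step is Lemma B.1. It shows that a slightly smoothed sum of independent bounded variables has a density equal to a Gaussian times an almost periodic factor. Oscillating corrections of this kind appear in the Edgeworth expansions of Dolgopyat and Hafouta [9] for integer-valued summands. Bobkov and Marsiglietti [3] showed how noise whose characteristic function vanishes at the lattice frequencies restores a local limit theorem. Our treatment of those frequencies uses a subadditivity idea of Halász [13].

Our problem needs more precision. The period must be located to within $\sigma^{-2}$, up to logarithmic factors. Because of OA, it must also serve *every* decomposition of $S$ at once. Monotonicity then follows from a quantitative form of the likelihood-ratio argument behind [10].

## 7. Conclusion

For large pools with bounded independent shocks, a friction of expected size asymptotic to $b^2/(16\sqrt{2\pi}\,\sigma)$ reconciles anonymity, comonotonicity and the absence of subsidies. No smaller constant works in the worst case. The result is asymptotic: we have not estimated how large $\sigma/b$ must be, nor the cost of computing $H^b$. Unbounded endowments and nontrivial target information remain open.

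## Appendix A. Background

We use the Bernstein and Berry–Esseen inequalities and the following two results. Call $U:\mathcal X\to\mathbb R$ a *coherent utility* if it is monotone, superadditive, positively homogeneous, equal to the identity on constants, and continuous from above.

**Theorem A.1** ([11, Section 4.3]). *$U$ is a coherent utility if and only if $U=\inf_{Q\in\mathcal Q}\mathbb E^Q$ for a nonempty set $\mathcal Q$ of probability measures $Q\ll\mathbb P$. One may take $\mathcal Q=\{Q\ll\mathbb P:\mathbb E^Q\ge U\}$.*

**Theorem A.2** ([17, Theorem 4.A.5]). *Let $A$ and $M$ be bounded random variables with $\mathbb E(A-a)^+\le\mathbb E(M-a)^+$ for all $a$. They can be coupled so that $\mathbb E[M\mid A]\ge A$ and the law of $M$ given $A=y$ is stochastically nondecreasing in $y$.*

## Appendix B. A Local Limit Theorem with a Periodic Factor

Fix $\delta\in(0,1)$. Let $k$ be an even, strictly positive Schwartz density with variance at most $\delta^2$, whose transform $\hat k(u)=\int e^{\mathrm iux}k(x)\,dx$ vanishes outside $[-K,K]$ for some $K\ge5$. To obtain one, square the transform of a real, even, smooth bump function. Then average two generic opposite translates to remove the zeros, normalize and rescale. Let $Z$ have density $k$ and be independent of everything else.

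Let $S$ be centered with variance $\sigma^2$. A *decomposition* of $S$ is a finite family of independent centered variables $Y_j$, each with values in an interval of length one, whose sum has the law of $S$. We write $Y_j'$ for an independent copy of $Y_j$, $\chi_W$ for the characteristic function of $W$, and $\varphi_\sigma$ for the $N(0,\sigma^2)$ density.

Put $\lambda=\log\sigma$ and $J=[-9\sigma\sqrt\lambda,9\sigma\sqrt\lambda]$. Throughout, $\sigma$ is large, constants and rates depend only on $k$, and $\tilde O(x)$ means $O(\lambda^Cx)$.

**Lemma B.1.** *Suppose that $S$ has a decomposition. There is a number $\ell$, determined by $k$ and the law of $S$, with $2\pi/(K+2)\le\ell\le1+o(1)$ and the following property.*

*Take any decomposition, and let $W$ be its sum with at most one term removed. Let $f_W$ be the density of $W+Z$, let $\rho=\log(f_W/\varphi_\sigma)$, and let $\Delta$ be the forward difference with step $\ell$. Then:*

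*(a) On $J$, we have $\rho,\rho'=O(1)$, $\ \Delta\rho,\Delta\rho'=\tilde O(\sigma^{-2})$ and $\Delta^2\rho=\tilde O(\sigma^{-3})$.*

*(b) For $x\in J$, we have $\int_x^{x+\ell}f_W\le(1+o(1))\,\ell/(\sigma\sqrt{2\pi})$.*

*(c) Either every $f_W$ is log-concave on $J$, or $\sum_j\mathbb E\operatorname{dist}(Y_j-Y_j',\ell\mathbb Z)^2=O(\lambda^2)$.*

*Proof.* Define $\Theta\ge0$ by
$$\Theta(u)^2=\sup\sum_j\mathbb E\big[1-\cos u(Y_j-Y_j')\big],$$
where the supremum is over all decompositions. Since $1-\cos x=\frac12|1-e^{\mathrm ix}|^2$, Minkowski's inequality shows that the even function $\Theta$ is subadditive. Moreover,
$$|\chi_S(u)|\le e^{-\Theta(u)^2/2},\qquad\Theta(u)\le\sigma|u|,\qquad\Theta(u)\ge2\sigma|\sin(u/2)|\ \text{ for }|u|\le2\pi.\tag{2}$$
The last bound holds because $(1-\cos x)/x^2$ decreases on $(0,2\pi]$.

Call $S$ *resonant* if $|\chi_S(u_0)|>e^{-\lambda^2/2}$ for some $u_0\in[1,K+1]$. If $S$ is not resonant, set $\ell=1$, skip Steps 1 and 3, and use only the index $m=0$ below.

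**Step 1: A fundamental frequency.** The set $\mathcal R=\{u\in[1,K+1]:\Theta(u)\le\lambda\}$ contains $u_0$. Start with $\omega_0=u_0$. Whenever some $u\in\mathcal R$ lies at distance at least $1$ from $\omega_0\mathbb Z$, replace $\omega_0$ by that distance. Each replacement at least halves $\omega_0$, so the procedure stops after $O(1)$ steps. By subadditivity, $\Theta(\omega_0)=O(\lambda)$.

Every $u\in\mathcal R$ now equals $m\omega_0+v$ with $m\in\mathbb Z$, $|v|<1$ and $\Theta(v)=O(\lambda)$. By (2),
$$\omega_0\ge2\pi-O(\lambda/\sigma),\qquad\operatorname{dist}(u,\omega_0\mathbb Z)=O(\lambda/\sigma)\quad(u\in\mathcal R).\tag{3}$$

Fix a decomposition. We have $\sum_j\mathbb E\operatorname{dist}(\omega_0(Y_j-Y_j'),2\pi\mathbb Z)^2=O(\lambda^2)$. Freezing a suitable value of each $Y_j'$ and centering, we can write $\omega_0Y_j\equiv c_j+R_j^0\pmod{2\pi}$. Here $c_j$ is constant, $R^0_j$ is a centered function of $Y_j$ bounded by $2\pi$, and $\sum_j\operatorname{Var}R_j^0=O(\lambda^2)$.

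Put
$$\theta=\sigma^{-2}\sum_j\mathbb E[R_j^0Y_j]=O(\lambda/\sigma),\qquad\omega=\omega_0-\theta,\qquad R_j=R_j^0-\theta Y_j.$$
Then the $R_j$ are uniformly bounded, and
$$\omega Y_j\equiv c_j+R_j\pmod{2\pi},\qquad\sum_j\operatorname{Var}R_j=O(\lambda^2),\qquad\sum_j\mathbb E[R_jY_j]=0.\tag{4}$$
We call $\omega$ the *tuned frequency* of the decomposition.

**Step 2: A factorization.** We claim that for integers $|m|\le K+2$ and complex $|u|\le1/2$,
$$\chi_W(m\omega+u)=e^{-\sigma^2u^2/2+\mathcal E(u)}B(u),\tag{5}$$
where $\mathcal E$ and $B$ are analytic and
$$|\mathcal E(u)|\le C\big(\sigma^2|u|^3+\lambda\sigma|u|^2+|u|\big),\qquad|B(u)|\le e^{C\lambda^2|u|}.$$

First, $\log\chi_{Y_j}(u)=(-u^2/2+O(|u|^3))\operatorname{Var}Y_j$. This settles the case $m=0$, with $B=1$.

For other $m$, write $\mathbb E_u[\,\cdot\,]=\mathbb E[\,\cdot\,e^{\mathrm iuY_j}]/\chi_{Y_j}(u)$. By (4),
$$\chi_{Y_j}(m\omega+u)=e^{\mathrm imc_j}\,\chi_{Y_j}(u)\,e^{\mathrm im\mathbb E_uR_j}\,B_j(u),\qquad B_j(u)=\mathbb E_u\big[e^{\mathrm im(R_j-\mathbb E_uR_j)}\big].$$
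The linear term of the last exponential has $\mathbb E_u$-mean zero, so $B_j=1+O(\operatorname{Var}R_j)$ on the disc. The Schwarz lemma gives $|B_j(u)-B_j(0)|\le C|u|\operatorname{Var}R_j$. Since $|B_j(0)|\le1$, the product $B=\prod_je^{\mathrm imc_j}B_j$ obeys the stated bound.

Finally, $\mathbb E_uR_j=\mathrm iu\,\mathbb E[R_jY_j]+O(|u|^2\|R_j\|_2\|Y_j\|_2)$. By (4) and Cauchy–Schwarz, these terms sum to $O(\lambda\sigma|u|^2)$. Removing one index changes the exponent by $O(|u|)$. This proves (5).

**Step 3: All tuned frequencies nearly agree.** Let $\omega_1,\omega_2$ be the tuned frequencies of two decompositions. By (3), $u_0=m\omega_1+u_1=m\omega_2+u_2$ with $m\ge1$ and $u_1,u_2=O(\lambda/\sigma)$. Apply (5) to the full sum of each decomposition. For $|\zeta|\le\lambda^{-2}$, the resulting factors satisfy $B^{(1)}(u_1+\zeta)=e^{g(\zeta)}B^{(2)}(u_2+\zeta)$, where
$$g(\zeta)=\tfrac{\sigma^2}2\big((u_1+\zeta)^2-(u_2+\zeta)^2\big)+\mathcal E^{(2)}(u_2+\zeta)-\mathcal E^{(1)}(u_1+\zeta).$$
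Cauchy's estimate on discs of radius $\lambda/\sigma$ gives $g'(0)=\sigma^2(u_1-u_2)+O(\lambda^2)$.

Both factors $B^{(1)},B^{(2)}$ are $O(1)$ for $|\zeta|\le\lambda^{-2}$. By resonance, both have modulus at least $e^{-\lambda^2}$ at $\zeta=0$. Since $\log|B|$ is subharmonic, the average of $\big|\log|B|\big|$ over the circle $|\zeta|=\lambda^{-2}$ is $O(\lambda^2)$ for each factor. The same therefore holds for $|\operatorname{Re}g|$.

The formula $g'(0)=(\pi r)^{-1}\int_0^{2\pi}\operatorname{Re}g(re^{\mathrm it})e^{-\mathrm it}dt$, with $r=\lambda^{-2}$, now gives $g'(0)=O(\lambda^4)$. Hence $\omega_1-\omega_2=\tilde O(\sigma^{-2})$.

Choose one reference decomposition for the law of $S$, and let $2\pi/\ell$ be its tuned frequency. The bounds on $\ell$ follow from (3) and $\omega_0\le K+1$. For every decomposition,
$$\omega\ell=2\pi+\tilde O(\sigma^{-2}).\tag{6}$$
Also $\Theta(2\pi/\ell)\le\Theta(\omega_0)+O(\lambda)=O(\lambda)$, which gives the second alternative in (c).

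**Step 4: The other frequencies are negligible.** Let $|u|\le K$, with $u$ at distance at least $\lambda^2/\sigma$ from all the points $m\omega$. By (2) and (3), or by non-resonance, $|\chi_S|\le e^{-\lambda^2/2}$ within distance $1/\sigma$ of $u$. We claim that $\chi_W(u)=O(\sigma^{-N})$ for every fixed $N$. Only the case $\chi_S=\chi_W\chi_{Y_j}$ needs an argument.

The pairs consisting of a law on $[-1,1]$ and a point of $[-K,K]$ form a compact set. At each pair, some derivative of the characteristic function is nonzero, because that function is entire and not identically zero. Hence there are $q$ and $c_0>0$, depending only on $K$, with $\max_{p\le q}|\chi_{Y_j}^{(p)}(u)|\ge c_0$.

All derivatives are bounded by $1$. By Taylor's theorem and the equivalence of norms on polynomials of degree $q$, for small $\varepsilon$ there is a real $u'$ with $|u'-u|\le\varepsilon$ and $|\chi_{Y_j}(u')|\ge c_1\varepsilon^q$. Since $\chi_W$ is $\sigma$-Lipschitz,
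$$|\chi_W(u)|\le\sigma\varepsilon+C\varepsilon^{-q}e^{-\lambda^2/2}.$$
Taking $\varepsilon=\sigma^{-N-1}$ proves the claim.

**Step 5: Inversion.** In $f_W(x)=\frac1{2\pi}\int e^{-\mathrm iux}\chi_W(u)\hat k(u)\,du$, it remains to consider $u=m\omega+\xi/\sigma$ with $|\xi|\le\lambda^2$. There $\chi_W\hat k=e^{-\xi^2/2}G_m(\xi)$, where
$$G_m(\xi)=e^{\mathcal E(\xi/\sigma)}B(\xi/\sigma)\,\hat k(m\omega+\xi/\sigma).$$
The analytic factor $e^{\mathcal E}B$ is bounded for complex $|\xi|\le\sigma^{1/3}$. It varies by $\tilde O(1/\sigma)$ on $|\xi|\le1$, because $\mathcal E=\tilde O(1/\sigma)$ there and $B(u)$ is bounded on $|u|\le\lambda^{-2}$.

By Cauchy's estimates and the smoothness of $\hat k$, each Taylor coefficient of $G_m$ of fixed positive order is $\tilde O(1/\sigma)$. The Taylor polynomial of degree $179$ has error $\tilde O(\sigma^{-60})$ on $|\xi|\le\lambda^2$. Integrating these polynomials against the Gaussian, we obtain
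$$\frac{f_W(x)}{\varphi_\sigma(x)}=\sum_me^{-\mathrm im\omega x}\big(a_m+\Pi_m(x/\sigma)\big)+\operatorname{err}(x),\qquad a_m=\chi_W(m\omega)\hat k(m\omega).\tag{7}$$
The $\Pi_m$ are polynomials of bounded degree with coefficients $\tilde O(1/\sigma)$. On $|x|\le10\sigma\sqrt\lambda$ we have $\varphi_\sigma\ge\sigma^{-51}/3$. There the error and its first two derivatives are $O(\sigma^{-9})$.

In the resonant case, Poisson summation gives
$$\sum_ma_me^{-\mathrm im\omega x}=\frac{2\pi}\omega\sum_{p\in\mathbb Z}f_W(x+2\pi p/\omega).$$
This periodic function is bounded and has mean one. It is bounded away from zero because $k>0$. In the non-resonant case the left side equals $1$. Together with (6), this proves (b) and $\rho,\rho'=O(1)$.

The first two $x$-derivatives of $\Pi_m(x/\sigma)$ are $\tilde O(\sigma^{-2})$ and $\tilde O(\sigma^{-3})$. By (6), $e^{-\mathrm im\omega\ell}=1+\tilde O(\sigma^{-2})$. So (7) gives the difference bounds of (a) for $e^\rho$, and hence for $\rho$.

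In the non-resonant case, (7) also gives $\rho''=\tilde O(\sigma^{-3})$. Then $(\log f_W)''=-\sigma^{-2}+\rho''<0$ on $J$, which completes (c). ∎

## Appendix C. Proofs and Auxiliary Results

### C.1. Proof of Theorem 1

*(i) ⟹ (ii).* As in [12], set $h(X)=H_1(X,S-X,0,\dots,0)$. By OA and AA, $H_i(\mathbf X)=h(X_i)$ for every pool with aggregate $S$.

By CP, $h$ fixes constants. Applying FP and IF to $(X,Y,S-X-Y,0,\dots,0)$ shows that $h$ is superadditive and monotone. It is positively homogeneous by SI and continuous from above by CA. Feasibility gives $h(S)\le S$.

Let $U_s(X)$ be the essential infimum of $h(X)$ on $\{S\ge s\}$. This is a coherent utility, nondecreasing in $s$. By NS, $h(X)=g(S)$ with $g$ nondecreasing. We have $U_s(X)=g(s)$ at every atom of the law of $S$. The same holds at every continuity point of $g$ such that $\mathbb P(s<S<s+\varepsilon)>0$ for all $\varepsilon>0$. These points carry the law of $S$, so Theorem A.1 gives (ii).

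*(ii) ⟹ (i).* Superadditivity of $U_s$ gives FP, and together with $U_s(S)\le s$ it gives feasibility. Nesting gives NS. The other conditions follow directly from (1). ∎

We keep the notation $h$ below.

### C.2. From Signals to Mechanisms

Fix $S$. A *signal* consists of a compact interval $I$, probability measures $P_t\ll\mathbb P$ for $t\in I$, and an $I$-valued random variable $T$. We require that, for each $X\in\mathcal X$, the function $t\mapsto\mathbb E^{P_t}[X]$ is continuous and averages to $\mathbb E[X]$ under the law of $T$. Put
$$V_t(X)=\min_{t'\in I,\ t'\ge t}\mathbb E^{P_{t'}}[X],\qquad M=V_T(S),\qquad\varepsilon=\sup_a\big(\mathbb E(S-a)^+-\mathbb E(M-a)^+\big).$$
Let $[s_0,s_1]$ be the range of $t\mapsto V_t(S)$, and let $\alpha=\mathbb P(S<s_0)$. Choose $c$ with $\mathbb E(S-c)^+=\varepsilon$.

**Lemma C.1.** *Every signal yields a family $(U_s)$ as in Theorem 1(ii) whose associated operator $h$ has the following properties.*

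*(a) For each $X$, we have $h(X)\le\bar X$ for some $\bar X$ that is smaller than $X$ in the convex order. In particular, NC holds.*

*(b) For each pool with aggregate $S$, we have $S-\sum_ih(X_i)\le(S-c)^++\iota+\Gamma$, where $\Gamma\ge0$ and*
$$\iota=\sup_{t\in I}\sum_i\big(\mathbb E^{P_t}[X_i]-V_t(X_i)\big),\qquad\mathbb E\Gamma\le5\varsigma\sqrt\alpha,\qquad\varsigma^2=\max_{\pm}\operatorname{Var}\sum_i\pm X_i.$$

*Proof.* For $a\le c$ we have $\mathbb E(S\wedge c-a)^+=\mathbb E(S-a)^+-\varepsilon\le\mathbb E(M-a)^+$. For $a>c$ the left side vanishes. Theorem A.2 therefore applies to $S\wedge c$ and $M$. Let $\pi_y$ be the resulting conditional laws of $M$. They are stochastically ordered, and $\pi_y$ has mean at least $y$. In particular, $S\wedge c\le s_1$.

Add the point masses at $s_0$ and $s_1$ to this chain and take its weak closure. Fill each gap in the set of means with mixtures of the two endpoint laws. Comparable laws with equal means coincide, so we obtain a stochastically increasing family $(\nu_y)_{y\in[s_0,s_1]}$ in which $\nu_y$ has mean $y$.

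Let $\tau(x)=\min\{t:V_t(S)=x\}$ and $y(s)=(s\wedge c\wedge s_1)\vee s_0$. Define
$$\bar U_s(X)=\int V_{\tau(x)}(X)\,\nu_{y(s)}(dx).$$
These are coherent utilities, nondecreasing in $s$, with
$$\bar U_s(S)=y(s),\qquad\sum_i\bar U_s(X_i)\ge y(s)-\iota.\tag{8}$$

Couple $T$ with $S$ so that $M$ has conditional law $\pi_{S\wedge c}$ given $S$. This law dominates $\nu_{y(S)}$, and $\tau(M)\le T$. Hence
$$\bar U_S(X)\le\mathbb E\big[\mathbb E^{P_T}[X]\,\big|\,S\big]=:\bar X.$$
Two applications of Jensen's inequality show that $\bar X$ is smaller than $X$ in the convex order.

By (8), feasibility holds for $s\ge s_0$. If $\alpha=0$, take $U_s=\bar U_s$ and $\Gamma=0$. Otherwise, for $j\ge1$, let $q_j$ be the lower quantile of $S$ at level $\alpha2^{-j}$, and let $Q_j=\mathbb P(\,\cdot\mid S\le q_j)$. Call $j$ *active at* $s$ if $s<s_0$ and $\mathbb P(S\le s)\le\alpha2^{1-j}$. Let $U_s(X)$ be the infimum of $\bar U_s(X)$ and the $\mathbb E^{Q_j}[X]$ with $j$ active. This family is still nondecreasing in $s$, and (a) is preserved.

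If $s<s_0$ and $\mathbb P(S\le s)>0$, there is a largest active $j$. It satisfies $q_j\le s$, so $U_s(S)\le s$.

For $s<s_0$ we have $\bar U_s(X_i)=\min_t\mathbb E^{P_t}[X_i]\le\mathbb E[X_i]$. The modification therefore costs at most
$$\Gamma=\sum_{j\text{ active at }S}\ \sum_i\big|\mathbb E^{Q_j}[X_i]-\mathbb E[X_i]\big|.$$
Choosing signs and applying Cauchy–Schwarz bounds the inner sum by $\varsigma(\alpha2^{-j})^{-1/2}$. Index $j$ is active with probability at most $\alpha2^{1-j}$. Summing over $j$ gives $\mathbb E\Gamma\le5\varsigma\sqrt\alpha$, and (b) follows from (8). ∎

### C.3. Proof of Theorem 2

We may take $b=1$ and $\mathbb E[S]=0$. Fix $\delta$ and use the notation of Appendix B. If $S$ has no decomposition, or if $\sigma$ is too small for the estimates below, apply Lemma C.1 to the trivial signal $P_t=\mathbb P$.

Otherwise take $\ell$ from Lemma B.1. Let $T_0=S+Z$ and $\bar\varphi(x)=\int_{x-\ell/2}^{x+\ell/2}\varphi_\sigma$. Given $\mathcal F$ and $Z$, draw $T$ from the density
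$$t\mapsto\frac{\varphi_\sigma(t)}{\bar\varphi(T_0)}\,\mathbf 1\{|t-T_0|\le\ell/2\}.$$
The conditional probability $P_t=\mathbb P(\,\cdot\mid T=t)$ on $\mathcal F$ has density proportional to $\int_{t-\ell/2}^{t+\ell/2}k(x-S)/\bar\varphi(x)\,dx$.

Let $t_0=8\sigma\sqrt\lambda$, $I=[-t_0,t_0]$ and $\eta=\mathbb P(T\notin I)$. Bernstein's inequality and the decay of $k$ give
$$\mathbb P(|S|\ge t_0/2)=O(\sigma^{-7}),\qquad\eta=O(\sigma^{-7}).\tag{9}$$
Let $\tilde T$ have the law of $T$ given $T\in I$, and put $\tilde P_t=(1-\eta)P_t+\eta\,\mathbb P(\,\cdot\mid T\notin I)$. This is a signal, and we apply Lemma C.1 to it.

By Theorem 1 and Lemma C.1(a), these choices define an admissible mechanism. All densities involved are functions of $S$ determined by its law, which gives the last assertion of the theorem.

Now fix a pool in $\mathcal P(1,\sigma)$ with aggregate $S$, and center its shocks. Each function $\sum_i\pm g_{ij}$ is $1$-Lipschitz, so $\varsigma\le\sigma$. It remains to bound $\iota$, $\alpha$ and $\varepsilon$.

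**Step 1: The posterior of a shock.** Fix $j$, and apply Lemma B.1 with $W=S-Y_j$. The law of $Y_j$ under $P_t$ has density, relative to its law under $\mathbb P$, proportional to
$$F(t,y)=\int_{t-\ell/2}^{t+\ell/2}e^{A(x,y)}dx,\qquad A(x,y)=\beta(x)+\frac{2xy-y^2}{2\sigma^2}+\rho(x-y).$$
Here $\beta(x)=-\log\int_{-\ell/2}^{\ell/2}e^{-(2xv+v^2)/(2\sigma^2)}dv$, so $\beta'=O(\sigma^{-2})$.

Let $t\in I$ and $|y|\le4$, and put $D=\partial_t\log F$. With $x=t-\ell/2$, we have $D=p\,(e^\Lambda-1)$, where
$$\frac1p=\int_0^\ell e^{A(x+v,y)-A(x,y)}dv,\qquad\Lambda=\Delta\beta(x)+\frac{\ell y}{\sigma^2}+\Delta\rho(x-y).$$
Lemma B.1(a) yields the following.

- The factor $p$ is bounded above and away from zero, and $\partial_yp=O(1)$.
- Both $\Lambda$ and $\partial_y\Lambda$ are $\tilde O(\sigma^{-2})$.
- Replacing $y$ by $y+\ell$ changes $p$ by $\tilde O(\sigma^{-2})$ and increases $\Lambda$ by $\ell^2/\sigma^2+\tilde O(\sigma^{-3})$.

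Also $\partial_xA+\partial_yA=x/\sigma^2+\beta'(x)$, so $\partial_y\log F=t/\sigma^2-D+O(\sigma^{-2})$. Thus, for a suitable power $L=\lambda^C$,
$$|\partial_yD|\le\frac L{\sigma^2},\qquad D(t,y+\ell)-D(t,y)\ge\frac1{L\sigma^2},\qquad\Big|\partial_y\log F-\frac t{\sigma^2}\Big|\le\frac L{\sigma^2}.\tag{10}$$
In particular, the relative density of $Y_j$ under $P_t$ is $1+o(1)$, uniformly.

**Step 2: $\iota=\tilde O(\sigma^{-2})$.** Passing from $P_t$ to $\tilde P_t$ multiplies $\iota$ by $1-\eta$, so we may work with $P_t$.

Suppose first that every $f_W$ is log-concave on $J$. Then the law of $Y_j$ given $T_0=x$ increases in the likelihood-ratio order for $|x|\le t_0+\ell$. Hence $\mathbb E[X_i\mid T_0=x]$ is nondecreasing there. The number $\mathbb E^{P_t}[X_i]$ is its average over a moving window, against the fixed weight $f_S/\bar\varphi$. It is therefore nondecreasing in $t$, and $\iota=0$.

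Now suppose that the second alternative in Lemma B.1(c) holds. For values $y'<y$ of $Y_j$, write $y-y'=m\ell+v$ with an integer $m\ge0$ and $|v|=\operatorname{dist}(y-y',\ell\mathbb Z)$. By (10),
$$D(t,y)-D(t,y')\ge\sigma^{-2}\big(m/L-L|v|\big).$$
If $m=0$, then $y-y'=|v|$. If $m\ge1$, the right side is negative only when $|v|>L^{-2}$. Since $y-y'\le1$, in both cases
$$(y-y')\big(D(t,y)-D(t,y')\big)\ge-L^3\sigma^{-2}v^2.$$

The $t$-derivative of $\mathbb E^{P_t}[g_{ij}(Y_j)]$ is the $P_t$-covariance of $g_{ij}(Y_j)$ and $D(t,Y_j)$. Writing this covariance with two independent copies, we see that it is at least $-\kappa_{ij}$, where
$$\kappa_{ij}=\frac{L^3}{\sigma^2}\,\mathbb E\bigg[\frac{g_{ij}(Y_j)-g_{ij}(Y_j')}{Y_j-Y_j'}\operatorname{dist}(Y_j-Y_j',\ell\mathbb Z)^2;\ Y_j\ne Y_j'\bigg].$$
The difference quotients are nonnegative and sum to one over $i$. Hence $\sum_{i,j}\kappa_{ij}=\tilde O(\sigma^{-2})$.

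Decreases cannot accumulate over long distances. If $t'\ge t+2L$, the last bound in (10) shows that $F(t',y)/F(t,y)$ is nondecreasing in $y$. Then $\mathbb E^{P_{t'}}[g_{ij}(Y_j)]\ge\mathbb E^{P_t}[g_{ij}(Y_j)]$. It follows that
$$\iota\le2L\sum_{i,j}\kappa_{ij}=\tilde O(\sigma^{-2}).$$

**Step 3: The lower tail.** By (10), $\partial_y\log F(-t_0,y)=-(1+o(1))t_0/\sigma^2$. The two-copy formula for covariance then gives
$$\mathbb E^{P_{-t_0}}[Y_j]=\frac{\operatorname{Cov}(Y_j,F(-t_0,Y_j))}{\mathbb E F(-t_0,Y_j)}=-(1+o(1))\frac{t_0}{\sigma^2}\operatorname{Var}Y_j.$$
Summing over $j$ and using (9), we get $s_0\le\mathbb E^{\tilde P_{-t_0}}[S]\le-t_0/2$. Thus $\alpha=O(\sigma^{-7})$ and $\mathbb E\Gamma=O(\sigma^{-2})$.

**Step 4: The main term.** Let $\tilde M=\mathbb E^{\tilde P_{\tilde T}}[S]$. It has mean zero, and $M\ge\tilde M-\iota$ by superadditivity of $V_t$. It suffices to bound
$$d(a)=\mathbb E(S-a)^+-\mathbb E(\tilde M-a)^+.$$
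For $|a|>t_0$, Jensen's inequality and (9) give $d(a)\le\mathbb E[|S|;|S|>t_0]=O(\sigma^{-2})$.

For $|a|\le t_0$,
$$\mathbb E(\tilde M-a)^+\ge\mathbb E[\tilde M-a;\tilde T>a]\ge\mathbb E[S-a;T>a]-2\,\mathbb E[|S-a|;T\notin I].$$
The last term is $O(\sigma^{-2})$ by (9). Since $\mathbb E(S-a)^+\le\mathbb E(T_0-a)^+$, we obtain
$$d(a)\le\mathbb E\big[(T_0-a)^+-(T_0-a)\mathbf 1_{T>a}\big]+\mathbb E[Z\mathbf 1_{T>a}]+O(\sigma^{-2}).\tag{11}$$

The first integrand equals $|T_0-a|$ when $T$ and $T_0$ lie on opposite sides of $a$, and it vanishes otherwise. When $|T_0-a|=z\le\ell/2$, the conditional density of $T$ on its window is $(1+o(1))/\ell$. The integrand then has conditional mean at most
$$(1+o(1))\,z\Big(\frac12-\frac z\ell\Big)\le(1+o(1))\frac\ell{16}.$$
For $z>\ell/2$ it is zero. By Lemma B.1(b), the first term in (11) is at most $(1+o(1))\ell^2/(16\sqrt{2\pi}\,\sigma)$.

The second term equals $\mathbb E[Z(\mathbf 1_{T>a}-\mathbf 1_{S>a})]$. The indicators differ only if $|S-a|\le|Z|+1$. By Berry–Esseen, $\mathbb P(|S-a|\le x)\le C(1+x)/\sigma$ with an absolute constant. So the second term is at most $C_0\delta/\sigma$, with $C_0$ absolute.

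**Step 5: Conclusion.** Since $\ell\le1+o(1)$, Lemma C.1(b) gives, uniformly on $\mathcal P(1,\sigma)$,
$$\mathbb E\big[\mathcal C^{\mathbf X}\big]\le\frac{1+o(1)}{16\sqrt{2\pi}\,\sigma}+\frac{C_0\delta}\sigma.$$
The construction is made separately for each $S$. We may therefore let $\delta$ decrease to zero sufficiently slowly as $\sigma$ grows. This defines $H^1$, and rescaling defines $H^b$. ∎

### C.4. Proof of Theorem 3

**Lemma C.2.** *Let $H$ be admissible and let $S$ take finitely many values. On an extension of the space there is $\tilde S$, with the same law as $S$, such that $h(g(S))\le\mathbb E[g(\tilde S)\mid S]$ for every function $g$.*

*Proof.* Let $\mathcal M_s$ be the closed convex hull of the laws of $S$ under the measures in $\mathcal Q_s$. The set $\mathcal M=\sum_s\mathbb P(S=s)\mathcal M_s$ is compact and convex. By NC, $\min_{\mu\in\mathcal M}\int g\,d\mu\le\mathbb E[g(S)]$ for every $g$. By separation, the law of $S$ lies in $\mathcal M$. It therefore equals $\sum_s\mathbb P(S=s)\mu_s$ for some $\mu_s\in\mathcal M_s$. Given $S=s$, draw $\tilde S$ from $\mu_s$. ∎

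Take $b=1$. In Example 1, let all coins but one of the full-stake coins be fair. Choose the number of coins and the remaining bias so that $\operatorname{Var}S=\sigma^2$. Write $S=N+X_n$, where $N$ is integer-valued and $X_n$ is the fractional part of $S$.

Let $\kappa=\lfloor\sqrt\sigma\rfloor$. By the de Moivre–Laplace local limit theorem, there are consecutive integers $j_0,\dots,j_0+\kappa$ at each of which
$$\mathbb P(S=j)=\mathbb P\big(S=j+\tfrac12\big)\ge p,\qquad p=\frac{1-o(1)}{2\sqrt{2\pi}\,\sigma}.$$

Let $\gamma=\mathbb E[\mathcal C^{\mathbf X}(H)]$, and take $\tilde S$ from Lemma C.2. By superadditivity, $\mathbb E[\tilde S\mid S]\ge h(S)\ge S-\mathcal C^{\mathbf X}(H)$. Since $\mathbb E[\tilde S-S]=0$, it follows that
$$\mathbb E\big|\mathbb E[\tilde S\mid S]-S\big|\le2\gamma.$$
For every $a$, with the convention $\operatorname{sgn}0=0$,
$$|\tilde S-a|\ge|S-a|+\operatorname{sgn}(S-a)(\tilde S-S)+|\tilde S-a|\mathbf 1_{S=a}.$$
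Taking expectations and using the equality of laws gives
$$\mathbb P(S=a)\;\mathbb E\big[|\tilde S-a|\ \big|\ S=a\big]\le2\gamma.\tag{12}$$

Let $r(a)$ be the conditional mean of the fractional part of $\tilde S$ given $S=a$. Changing the fractional part requires a move of at least $1/2$. So for our integers $j$, (12) gives
$$r(j)\le\frac{2\gamma}p,\qquad r\big(j+\tfrac12\big)\ge\frac12-\frac{2\gamma}p.$$

Write $H_n(\mathbf X)=w(S)$. Then $w\le r$ by Lemma C.2, and $w$ is nondecreasing by NS. For $j_0\le j<j_0+\kappa$ we therefore have $w(j+\frac12)\le r(j+1)\le2\gamma/p$.

By NC, the agents' expected losses are nonnegative, and they sum to $\gamma$. Looking at the last agent alone,
$$\gamma\ge\mathbb E[r(S)-w(S)]\ge\kappa p\Big(\frac12-\frac{4\gamma}p\Big).$$
Hence
$$\gamma\ge\frac{\kappa p}{8\kappa+2}=\frac{1-o(1)}{16\sqrt{2\pi}\,\sigma}.\qquad∎$$

### C.5. Proofs of Propositions 1–4

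*Proposition 1.* The equality follows from NC. With $\bar X_i$ from Lemma C.1(a),
$$\mathbb E[u_i(X_i)]\le\mathbb E[u_i(\bar X_i)]\le\mathbb E[u_i(H_i^b)]+\mathbb E[\bar X_i-H_i^b].$$
The last terms are nonnegative and sum to the expected cost. ∎

*Proposition 2.* Without NS, use $H_i=\mathbb E[X_i\mid S]$.

Without NC, use exponential tilts, as in Bühlmann's premium principle [4]. For $t$ strictly between the essential bounds of $S$, let $P_t\propto e^{\theta S}\,\mathbb P$, with $\theta$ chosen so that $S$ has mean $t$. At an essential bound that is an atom, use the limit $P_t=\mathbb P(\,\cdot\mid S=t)$. Apply Theorem 1 with $\mathcal Q_s=\{P_t:t\ge s\}$.

For a pool in $\mathcal P(b,\sigma)$, each shock is tilted separately, so $\mathbb E^{P_t}[X_i]$ is nondecreasing in $t$. Every infimum in (1) is attained at $t=s$, and the payments sum to $s$. ∎

*Proposition 3.* Since $h(S)=S$, Lemma C.2 gives $\mathbb E[\tilde S\mid S]\ge S$. Equality of the first two moments forces $\tilde S=S$. The value of $S$ determines all the coins, so $0\le h(X_i)\le X_i$.

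In particular, agent $i$ receives zero when only her own coin fails, and in that state $S>n-3/2$. If at least two coins fail, then $S\le n-2$, and by NS every agent receives zero. This event has probability $1-(n+1)2^{-n}$. ∎

*Proposition 4.* Let $c=\operatorname{ess\,sup}h(S)$. The variables $h(S)$ and $h(-S)$ are nondecreasing functions of $S$, and their sum is at most $h(0)=0$. Hence $h(-S)\le-c$, while $h(S)\le S\wedge c$. The cost is therefore at least $S-2(S\wedge c)+c=|S-c|$. ∎
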